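\documentclass{article}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{An $(8/3+\varepsilon)$-Approximation Algorithm for the General Case of the Metric Hamiltonian $p$-Median Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
In the metric Hamiltonian $p$-median problem, the $n$ vertices of a complete undirected graph whose weights obey the triangle inequality must be partitioned into exactly $p$ cycles, each with at least three vertices, at minimum total weight. For every fixed $\varepsilon>0$, we give a deterministic polynomial time $(8/3+\varepsilon)$-approximation algorithm that handles all feasible values of $p$. The best published ratio we know of for general $p$ is 51. When $p\le\lceil n/5\rceil$, our algorithm has ratio 2 and takes $O(n^2)$ time. This range contains the one for which Soares and Pereira obtained ratio 3 in $O(n^6)$ time.

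\noindent {\bf Keywords:} Hamiltonian $p$-median problem, approximation algorithms, constrained forests, primal-dual method

\section{Introduction}

Let $G=(V,E)$ be a complete undirected graph with $n$ vertices, $m$ edges, and nonnegative rational edge weights $c_e$ that obey the triangle inequality. Let $p$ be an integer with $1\le p\le\lfloor n/3\rfloor$. A 2-factor of $G$ is a family of vertex-disjoint cycles, each with at least three vertices, that covers $V$. The Hamiltonian $p$-median problem (H$p$MP) is to find a lightest 2-factor with exactly $p$ cycles. Setting $p=1$ gives the metric traveling salesman problem, so the H$p$MP is NP-hard.

The problem goes back to Branco and Coelho \cite{BC}. Integer programming models, exact methods and heuristics can be found in \cite{GGL,MMU,ELC}. Soares and Pereira \cite{SP} gave an $O(n^6)$ time 3-approximation for $p\le\lceil (n-2\lceil n/5\rceil)/3\rceil$, a bound that never exceeds $\lceil n/5\rceil$. They asked for better ratios, better running times, and algorithms for general $p$. Barrett et al.\ \cite{BBLR} obtained ratio 4 for $p\le n/5$ and ratio 51 for larger $p$, the latter through a subproblem they call mod 3 $T$-join with slack. For the single value $p=n/3$, where all cycles are triangles, the exact cycle partitioning algorithm of Goemans and Williamson \cite{GW} has ratio $\frac83(1-\frac1n)$.

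In this paper we obtain ratio $8/3+\varepsilon$ for every $p$, in polynomial time for each fixed $\varepsilon>0$. This removes the restriction on $p$ from the theorem of \cite{SP} while lowering its ratio. For $p\le\lceil n/5\rceil$ we obtain ratio 2 in $O(n^2)$ time, which is linear in the number of edges. We do not improve on \cite{GW} at $p=n/3$.

Our main step is to find a forest that weighs at most $1+\varepsilon$ times the optimum and whose components have room for exactly $p$ cycles. Several ingredients come from earlier work. Working with component sizes modulo 3 and a bounded slack follows \cite{BBLR}. Dual growth, pruning and their analysis by counting degrees are from \cite{GW}. Searching for a critical Lagrangian multiplier is familiar from the $k$-MST problem \cite{CRW,Garg}, and guessing the heaviest optimal edges from the constrained spanning tree problem \cite{RG}. Our additions are a stopping rule for the growth that loses nothing on the slack, even though every component must have three vertices, and a way of meeting the slack bound exactly at a cost factor of $1+\varepsilon$.

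Section \ref{sec:alg} presents the algorithm and its guarantees. Section \ref{sec:forest} constructs the forest needed for general $p$. Section \ref{sec:conc} closes with some open questions.

\section{The Approximation Algorithm}\label{sec:alg}

We first fix notation. The weight of a subgraph or edge set $F$ is $c(F)$. We write $H^*$ for an optimal solution and $\opt=c(H^*)$. Forests are spanning unless stated otherwise, and components are identified with their vertex sets. An edge \emph{leaves} $S\subseteq V$ if exactly one of its ends is in $S$. A subgraph \emph{crosses} $S$ if one of its edges leaves $S$. A 2-factor that crosses $S$ has at least two such edges. In a rooted tree, a \emph{branch} at $v$ is the subtree of a child of $v$ together with the edge from that child to $v$.

A vertex set is \emph{large} if it has at least three vertices, and \emph{small} otherwise. A forest is \emph{valid} if all its components are large. Let $q(F)$ be the number of components of $F$, and let $\mu(F)=\sum_K\lfloor |K|/3\rfloor$, summed over these components. A \emph{$p$-forest} is a valid forest with
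\[
q(F)\le p\le\mu(F).
\]
Algorithm \ref{alg:main} finds a light $p$-forest and turns each of its trees into one or more cycles. The deletion rule in step 3 is a heaviest-edge-first heuristic of the kind studied in \cite{LM}, stopped at $p$ components.

\begin{algorithm}[htb]
\begin{algorithmic}[1]
\If{$p\le\lceil n/5\rceil$}
\State Let $F$ be a minimum spanning tree of $G$.
\State Scan its edges by nonincreasing weight. Delete an edge if $q(F)<p$ and the deletion keeps $F$ valid.
\State Give each component $K$ an integer $j_K$ with $1\le j_K\le(|K|+2)/4$ and $\sum_K j_K=p$.
\State Turn each $K$ into $j_K$ cycles by Lemma \ref{lem:tree}(a).
\Else
\State Find a $p$-forest $F$ with $c(F)\le(1+3\varepsilon/8)\opt$ by Proposition \ref{pro:forest}.
\State Give each component $K$ an integer $j_K$ with $1\le j_K\le|K|/3$ and $\sum_K j_K=p$.
\State Turn each $K$ into $j_K$ cycles by Lemma \ref{lem:tree}(b).
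\EndIf
\State {\bf Return} the set $H$ of all cycles obtained.
\end{algorithmic}
\caption{Approximating the metric H$p$MP.}
\label{alg:main}
\end{algorithm}

The two cases differ in whether the condition $p\le\mu(F)$ is a real constraint. Every valid forest has $\mu(F)\ge\lceil n/5\rceil$, and a forest of five-vertex trees attains this bound. For larger $p$, the component sizes modulo 3 must be controlled.

We start with the passage from trees to cycles. Part (a) below uses standard tree splitting, and part (b) extends the tour cutting argument of \cite{GW}.

\begin{lemma}\label{lem:tree}
Let $T$ be a tree in $G$ with $k\ge3$ vertices, and let $j\ge1$ be an integer. In $O(k^2)$ time, the vertices of $T$ can be partitioned into $j$ cycles of total weight at most
\begin{itemize}
\item[(a)] $2c(T)$, if $4j\le k+2$;
\item[(b)] $\frac83c(T)$, if $3j\le k$.
\end{itemize}
\end{lemma}
\begin{proof}
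(a) We partition the vertices into $j$ large groups contained in edge-disjoint subtrees. Doubling each subtree and shortcutting an Euler tour to its group then gives the cycles.

Root $T$ and repeat the following $j-1$ times. Take a deepest vertex $v$ whose subtree has at least three unassigned vertices. Each branch at $v$ has at most two. Start a group with $v$ if $v$ is unassigned, and add the unassigned vertices of one branch after another until the group has three or four vertices. Delete these branches, keeping $v$ in the tree. In the first round we can make the group have exactly three vertices, by taking $v$ with one two-vertex branch or with two one-vertex branches. So for $j\ge2$ at least $k-3-4(j-2)\ge3$ vertices remain unassigned throughout. The vertices left at the end form the last group, which lies in the remaining tree.

(b) Delete leaves one at a time until a tree $T'$ with $3j$ vertices remains. Doubling and shortcutting gives a cycle through these vertices of weight at most $2c(T')$. There are three ways to cut this cycle into $j$ two-edge paths, and each edge survives in two of them. The best way therefore has weight at most $\frac43c(T')$. Closing the paths into triangles at most doubles this weight. Now put back the deleted leaves in reverse order. A leaf deleted with its edge $e$ is inserted next to the other end of $e$, which adds at most $2c_e$.
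\end{proof}

\begin{proposition}\label{pro:mst}
Steps 2 and 3 of Algorithm \ref{alg:main} produce a valid forest $F$ with $q(F)\le p$ and $c(F)\le\opt$.
\end{proposition}
\begin{proof}
Only the weight bound needs proof. Fix $t\ge0$, and call the components of $(V,\{e:c_e\le t\})$ clusters. Suppose there are $N$ clusters, of which $I$ are not crossed by $H^*$. An uncrossed cluster is a union of cycles of $H^*$, so it is large, and $I\le p$. Each of the other clusters is left by at least two edges of $H^*$. Hence $H^*$ has at least $N-I$ edges heavier than $t$.

Each cluster is connected in the minimum spanning tree, which has $N-1$ edges heavier than $t$. Let $k$ be the number of components after these edges have been scanned, so that $N-k$ of them survive. If $k=p$, then $k\ge I$. If $k<p$, no component contains two large clusters, since an edge heavier than $t$ on the path between them would have been deleted. Again $k\ge I$. Thus $F$ has no more edges heavier than $t$ than $H^*$ has. Integrating over $t$ gives $c(F)\le c(H^*)$.
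\end{proof}

The corresponding statement for general $p$ is proved in Section \ref{sec:forest}.

\begin{proposition}\label{pro:forest}
For every fixed $\varepsilon>0$ and all $1\le p\le\lfloor n/3\rfloor$, a $p$-forest of weight at most $(1+\varepsilon)\opt$ can be found in deterministic polynomial time.
\end{proposition}

\begin{theorem}\label{thm:main}
Fix $\varepsilon>0$. For every metric H$p$MP instance with $1\le p\le\lfloor n/3\rfloor$, Algorithm \ref{alg:main} returns in deterministic polynomial time a feasible solution $H$ with $c(H)\le(\frac83+\varepsilon)c(H^*)$. If $p\le\lceil n/5\rceil$, then $c(H)\le2c(H^*)$ and the running time is $O(n^2)$.
\end{theorem}
\begin{proof}
Let $p\le\lceil n/5\rceil$. We have $\lfloor(k+2)/4\rfloor\ge k/5$ for all $k\ge3$. Indeed, the left side is 1 for $k=3,4$, and it is at least $(k-1)/4\ge k/5$ for $k\ge5$. Together with $q(F)\le p$, this shows that the integers of step 4 exist. Lemma \ref{lem:tree}(a) and Proposition \ref{pro:mst} give the ratio 2. Prim's algorithm, the $n-1$ deletion tests and the splitting take $O(n^2)$ time in total.

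For larger $p$, the integers of step 8 exist because $F$ is a $p$-forest. Lemma \ref{lem:tree}(b) gives $c(H)\le\frac83c(F)\le(\frac83+\varepsilon)\opt$.
\end{proof}

\section{Finding Light $p$-Forests of $G$}\label{sec:forest}

This section does not use the triangle inequality, so we are free to modify the weights.

A \emph{residue function} $r$ is defined on the nonempty subsets of $V$. It is either \emph{constant}, with $r(S)=1$ for all $S$, or \emph{modular}, with $r(S)=|S\setminus X|\bmod3$ for some fixed $X\subseteq V$. In both cases $r(S\cup S')\le r(S)+r(S')$ for disjoint $S,S'$. For a forest or 2-factor $F$, let $r(F)$ be the sum of $r$ over its components. Adding an edge never increases $r(F)$. The conditions $q(F)\le p$ and $\mu(F)\ge p$ both have the form $r(F)\le s$, with
\begin{equation}\label{eq:pairs}
r(S)=1,\ \ s=p, \qquad\text{or}\qquad r(S)=|S|\bmod3,\ \ s=n-3p,
\end{equation}
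respectively. For either pair, $r(V)\le r(H^*)\le s$, and every valid forest with $r(F)=s$ is a $p$-forest.

We first replace the constraint $r(F)\le s$ by a penalty $2\tau\, r(F)$, and then recover it by varying $\tau$.

\subsection{Growing a forest}

Fix a residue function $r$ and a number $\tau\ge0$. We maintain values $y_S\ge0$ for $S\subseteq V$ subject to
\begin{equation}\label{eq:pack}
\sum_{S:\ e\text{ leaves }S}y_S\le c_e\qquad(e\in E).
\end{equation}
An edge is \emph{tight} if equality holds. For $Z\subseteq K\subseteq V$, put
\[
\ell_K(Z)=\sum_{S\subseteq K:\ |S|\ge3,\ S\cap Z\ne\emptyset}y_S,
\qquad
g_j(K)=\max\{\ell_K(Z):Z\subseteq K,\ |Z|\le j\}.
\]
Thus $g_0=0$ and $g_1\le g_2\le2g_1$. A set $K$ is \emph{inactive} if it is large and $g_{r(K)}(K)\ge r(K)\tau$. Otherwise it is \emph{active}. Every large set of residue 0 is inactive, and every inactive set of nonzero residue has $g_1\ge\tau$.

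\begin{algorithm}[htb]
\begin{algorithmic}[1]
\State Set $T\leftarrow(V,\emptyset)$ and $y\leftarrow0$.
\Loop
\If{a tight edge joins two components of $T$}
\State Add to $T$ the first such edge in a fixed order (a \emph{merge}).
\ElsIf{$T$ has an active component}
\State Raise $y_K$ at unit rate for all active components $K$, until an edge between two components becomes tight or an active component becomes inactive (a \emph{phase}).
\Else
\State {\bf Return} $T$ and $y$.
\EndIf
\EndLoop
\end{algorithmic}
\caption{Growth with residue function $r$ and parameter $\tau$.}
\label{alg:grow}
\end{algorithm}

Consider Algorithm \ref{alg:grow}, in which time passes only during phases. The sets that are components at some moment form a laminar family $\cL$. Each member of $\cL$ induces a subtree of $T$, and $y$ vanishes outside $\cL$. Once a component $K$ is inactive or has been merged, the values $y_S$ with $S\subseteq K$ no longer change. So there are at most $3n$ phases. The algorithm preserves \eqref{eq:pack}, the edges of $T$ stay tight, and
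\begin{equation}\label{eq:stop}
\text{if $K$ is large and $y_K>0$, then $r(K)\ge1$ and $g_{r(K)}(K)\le r(K)\tau$.}
\end{equation}

\begin{lemma}\label{lem:dual}
Every 2-factor $H$ satisfies $2\sum_Sy_S\le c(H)+2\tau\, r(H)$.
\end{lemma}
\begin{proof}
By \eqref{eq:pack}, the sets crossed by $H$ have total value at most $c(H)/2$. Mark $r(C)$ vertices on each cycle $C$ of $H$. An uncrossed set $S$ with $y_S>0$ is a union of cycles. It is therefore large, and by \eqref{eq:stop} and subadditivity it has at least $r(S)\ge1$ marks.

Let $K$ be a maximal such set, and let $Z$ be its set of marks. The uncrossed subsets of $K$ have total value at most $\ell_K(Z)$. A uniformly random $r(K)$-element subset of $Z$ meets any given set that meets $Z$ with probability at least $r(K)/|Z|$. Hence
\[
\ell_K(Z)\le\frac{|Z|}{r(K)}\,g_{r(K)}(K)\le\tau|Z|.
\]
The maximal sets $K$ are disjoint, so the uncrossed sets have total value at most $\tau\, r(H)$.
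\end{proof}

\subsection{Pruning the forest}

\begin{lemma}\label{lem:prune}
From an execution of Algorithm \ref{alg:grow}, one can compute in polynomial time a valid forest $F\subseteq T$ such that
\begin{itemize}
\item[(a)] $c(F)+2\tau\, r(F)\le2\sum_Sy_S$;
\item[(b)] $r(F)\le r(T')$ for every forest $T'$ held by the algorithm at a time $t<\tau$.
\end{itemize}
\end{lemma}
\begin{proof}
Inactivity refers here to the final $y$. For each inactive $K\in\cL$, by induction on $|K|$, we construct a valid forest $F_K\subseteq T[K]$ with vertex set $K$ such that
\begin{equation}\label{eq:ind}
c(F_K)+2\tau\, r(F_K)\le2\sum_{S\subseteq K}y_S.
\end{equation}
All final components are inactive, so the union $F$ of their forests satisfies (a).

\emph{Two observations.} Call the minimal large members of $\cL$ \emph{seeds}. A large member of $\cL$ that meets a seed contains it. For large $K'\in\cL$, the maximizers defining $g_1(K')$ and $g_2(K')$ can be taken to be nonempty sets of seed vertices. To see this, replace each vertex by a vertex of a seed inside the smallest large member of $\cL$ containing it. We always choose maximizers in this way. We also use the following fact.
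\begin{itemize}
\item[($*$)] Let $K'\in\cL$ be large, with $g_2(K')<2\tau$ and $\ell_{K'}(\{u\})=g_1(K')$. Then every inactive $D\in\cL$ with $D\subseteq K'\setminus\{u\}$ has residue 0.
\end{itemize}
Otherwise $g_1(K')\ge g_1(D)\ge\tau$. No subset of $D$ contains $u$, so $g_2(K')\ge g_1(K')+g_1(D)\ge2\tau$, a contradiction.

\emph{Trimming.} We will choose a set $Z\subseteq K$ of \emph{roots}, consisting of one seed vertex $u$ or of two vertices $u,v$ in different seeds. Start with $Q=T[K]$. As long as some inactive $D\in\cL$ with $D\subseteq K\setminus Z$ is left by exactly one edge of $Q$, delete the vertices of $D$ from $Q$. This does not disconnect the remaining vertices, and it does not touch the seeds of the roots.

With two roots, let $e$ be the edge whose addition first put $u$ and $v$ in one component. Let $K_u\ni u$ and $K_v\ni v$ be the components it joined. They contain the seeds of $u$ and $v$, respectively. In one case below we \emph{split} $Q$, which means that we delete $e$ and then resume trimming.

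Let $P$ be the final vertex set of $Q$. Each tree of $Q$ contains a root and its seed. The set $K\setminus P$ is the disjoint union of the maximal trimmed sets $D_1,\dots,D_h$. We put $F_K=Q\cup F_{D_1}\cup\dots\cup F_{D_h}$, which is valid. By induction, \eqref{eq:ind} follows once we show that
\begin{equation}\label{eq:sigma}
\sigma:=2\sum_{S\subseteq K,\ S\cap P\ne\emptyset}y_S-c(Q)\ \ge\ 2\tau\, r(Q).
\end{equation}

\emph{Counting degrees.} Consider a phase before $K$ is merged into a larger set. In the final $Q$, contract the intersection of $P$ with each current component that meets $P$. Without a split, the result is a tree. With a split, it consists of two trees if $e$ has not yet been added. Otherwise it is one tree, in which $u$ and $v$ share a node. Since the edges of $Q$ are tight, $\sigma$ is the sum, over these phases, of the length of the phase times $\sum(2-\deg)$, where the inner sum runs over the growing nodes.

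A node that neither grows nor contains a root has degree at least 2. Indeed, its tree contains a root, and with degree 1 it would have been trimmed. Moreover, $2-\deg$ sums to 2 over all nodes of a tree. So a tree with one root node contributes at least 2 to the inner sum if that node grows, and at least 0 otherwise. In a tree with two root nodes, both have degree at least 1, so the tree contributes at least the number of growing root nodes. It follows that
\begin{equation}\label{eq:save}
\sigma\ge\ell_K(Z)\ \text{ always},\qquad
\sigma\ge2\ell_K(Z)\ \text{ if $|Z|=1$ or $Q$ was split.}
\end{equation}

\emph{Case 1: $r$ is constant, or $g_2(K)<2\tau$.} Let $Z=\{u\}$ attain $g_1(K)$. Then $r(P)=r(K)$. This is trivial for constant $r$, and follows from ($*$) for modular $r$. Since $K$ is inactive, $r(K)\le1$ and $g_1(K)\ge r(K)\tau$. Now \eqref{eq:save} gives \eqref{eq:sigma}.

\emph{Case 2: $r$ is modular and $g_2(K)\ge2\tau$.} Let $K^*\subseteq K$ be minimal among the large members of $\cL$ with $g_2(K^*)\ge2\tau$, and let $Z$ attain $g_2(K^*)$. Then $\ell_K(Z)\ge2\tau$. If $Z$ lies in one seed, we may take $|Z|=1$, and then $\sigma\ge4\tau$ gives \eqref{eq:sigma}. Otherwise we trim with the two roots $u,v$. If this ends with $r(P)\le1$, then $\sigma\ge2\tau$ suffices. If it ends with $r(P)=2$, we split $Q$, so that $\sigma\ge4\tau$. It remains to show that $r(P)$ is still 2 after the split. The residues of the two trees then sum to exactly 2, and \eqref{eq:sigma} holds.

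We claim that every set trimmed after the deletion of $e$ lies in $K_u$ or $K_v$. When a set $D\subseteq K_u$ is trimmed, the path in $Q$ from $D$ to $u$ stays in $K_u$. So the single edge leaving $D$ has both ends in $K_u$. The same holds for $K_v$. Thus, as long as the claim holds, only edges inside $K_u\cup K_v$ disappear, and no set disjoint from $K_u\cup K_v$ becomes eligible for trimming. By laminarity, every other member of $\cL$ that avoids $u$ and $v$ lies in $K_u$ or $K_v$. This proves the claim.

By the minimality of $K^*$, both $g_2(K_u)$ and $g_2(K_v)$ are less than $2\tau$. For $u'\in K_u$ and $v'\in K_v$, we have
\[
\ell_{K^*}(\{u',v'\})=\ell_{K_u}(\{u'\})+\ell_{K_v}(\{v'\})+\sum_{K_u\cup K_v\subseteq S\subseteq K^*}y_S.
\]
Hence $u$ attains $g_1(K_u)$ and $v$ attains $g_1(K_v)$. By ($*$), all sets ever trimmed inside $K_u$ or $K_v$ have residue 0. So the split does not change $r(P)$. This completes the construction and proves (a).

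\emph{Proof of (b).} Each member of $\cL$ is a union of components of $T'$ or a proper subset of one. In the latter case $g_j\le jt<j\tau$ for $j=1,2$, so the set has residue 0 if it is inactive. Let $\rho(K)$ be the total residue of the components of $T'$ contained in $K$. We show by induction that $r(F_K)\le\rho(K)$. In every case above, $r(Q)=r(P)$, so it suffices to show that $r(P)\le\rho(K)-\sum_i\rho(D_i)$.

If $K$ is a proper subset of a component of $T'$, then $K$ and all $D_i$ have residue 0, and both sides are 0. Otherwise, let $P'$ be $K$ minus those $D_i$ that are unions of components of $T'$. The other $D_i$ have residue 0 and $\rho(D_i)=0$. Hence $r(P)=r(P')\le\rho(P')=\rho(K)-\sum_i\rho(D_i)$.
\end{proof}

We write $T(\tau)$ for the forest returned by Algorithm \ref{alg:grow}, and $F(\tau)$ for the forest of Lemma \ref{lem:prune}. For either pair in \eqref{eq:pairs}, Lemmas \ref{lem:dual} and \ref{lem:prune} give
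\begin{equation}\label{eq:lmp}
c(F(\tau))+2\tau\bigl(r(F(\tau))-s\bigr)\le c(H^*).
\end{equation}
This holds for any nonnegative weights, since it uses only the feasibility of $H^*$.

\subsection{Changing the parameter}

Number the edges $e_1,\dots,e_m$. Weights are \emph{$\delta$-perturbed} if $c_{e_i}-\delta^i$ is a nonnegative integer for each $i$.

\begin{lemma}\label{lem:stable}
There is an absolute constant $C$ with the following property. Given $\delta$-perturbed weights with rational $0<\delta\le2^{-Cn}$, one can compute in polynomial time a rational $\beta>0$ such that $T(\tau')$ has at most one edge outside $T(\tau)$ whenever $\tau,\tau'\ge0$ and $|\tau-\tau'|\le\beta$.
\end{lemma}
\begin{proof}
A \emph{weak execution} for $\tau$ starts as Algorithm \ref{alg:grow} does, and consists of finitely many merges along tight edges and phases. Each phase raises a family $\cA$ of components by a common length $\theta\ge0$. We require that
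\begin{itemize}
\item \eqref{eq:pack} holds throughout;
\item in each phase the components outside $\cA$ are inactive, and all final components are inactive;
\item each large $K\in\cA$ has $r(K)\ge1$ and $g_{r(K)}(K)\le r(K)\tau$ at the end of the phase.
\end{itemize}
The execution of Algorithm \ref{alg:grow} is a weak execution.

\emph{All weak executions for the same $\tau$ end with the same $y$.} First, a disjoint union of inactive sets is inactive. If the union has residue 1, some part has nonzero residue, so $g_1\ge\tau$. If it has residue 2, one part has residue 2 or two parts have residue 1, so $g_2\ge2\tau$.

Call the components of the graph of all tight edges \emph{classes}. Each class is a union of current components. At any moment of a phase strictly before its end, the members of $\cA$ are active and no tight edge leaves them. So they are classes, and all other classes are unions of inactive sets. Thus $\cA$ is exactly the family of active classes. When the execution ends, there is no active class. The current $y$ therefore determines both whether growth continues and which sets grow. As functions of time, the vectors $y$ of two weak executions are piecewise linear with finitely many pieces and start at 0. Hence they coincide.

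\emph{Each execution extends to a closed interval of parameters.} For an execution of Algorithm \ref{alg:grow} with output $T$, record the sequence of merges and families $\cA$. For each inactive component $K$, record a set $Z$ with $|Z|\le r(K)$ and $\ell_K(Z)\ge r(K)\tau$. For each phase, also record one equation. If a merge follows the phase, take the tightness of the added edge. Otherwise take $\ell_K(Z)=r(K)\tau$ for a component $K$ that has just become inactive.

These equations form a triangular system for the at most $3n$ phase lengths. Its entries lie in $\{0,1,2\}$ and its diagonal is nonzero. So the phase lengths and the values $y_S$ are linear forms in $\tau$ and $(c_e)_{e\in T}$. Their coefficients are integer multiples of $2^{-3n}$ of absolute value $2^{O(n)}$.

Now keep the record and let $\tau$ vary in these forms. The requirements for a weak execution, with the recorded sets $Z$ certifying inactivity, become linear equations and non-strict linear inequalities in $\tau$. They define a closed interval containing the original parameter. Its finite endpoints are rationals whose size is bounded by a polynomial in the size of the weights and $n$, independently of the record. Choose $\beta$ smaller than the least possible distance between two distinct rationals of that size.

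If $|\tau-\tau'|\le\beta$, the intervals of the two executions therefore have a common point $\tau^*$ between $\tau$ and $\tau'$. Both records give weak executions for $\tau^*$, so they end with the same $y$. All edges of $T(\tau)\cup T(\tau')$ are tight for this $y$.

\emph{At most one tight edge lies outside $T(\tau)$.} Suppose that $f$ and $f'$ are two such edges. Then $c_f$ and $c_{f'}$ are linear forms in $\tau^*$ and $(c_e)_{e\in T(\tau)}$. If $\tau^*$ is absent from one of the two equations, take that equation. Otherwise eliminate $\tau^*$ between them. Clearing denominators gives $\sum_iz_ic_{e_i}=0$ for integers $z_i$, not all zero, with $|z_i|\le2^{O(n)}$. So $\sum_iz_i\delta^i$ is an integer. For $C$ large enough, this sum has absolute value less than 1, and its first nonzero term exceeds all later terms together in absolute value. This is a contradiction.
\end{proof}

\subsection{Combining two forests}

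Even when $T(\tau)$ and $T(\tau')$ nearly coincide, the pruned forests can be very different. The next lemma interpolates between them.

\begin{lemma}\label{lem:mix}
Let $(r,s)$ be a pair from \eqref{eq:pairs}, and let $M\ge32$, $\Delta>0$ and $0\le\tau\le\Delta$. Put $L(F)=c(F)+2\tau(r(F)-s)$. Let $T,F_1,F_2$ be valid forests whose edges weigh at most $\Delta$ each. Suppose that $F_1\subseteq T$, that $F_2$ has at most one edge outside $T$, and that
\[
r(F_1)>s\ge r(F_2),\qquad L(F_1)\le B,\qquad L(F_2)\le B.
\]
Then a $p$-forest of weight at most $(1+32/M)B+3M\Delta$ can be found in polynomial time.
\end{lemma}
\begin{proof}
Call two valid forests $(U,U')$ a \emph{final pair} if $r(U)>s\ge r(U')$ and $c(U'\setminus U)\le(2M+3)\Delta$. Given such a pair, add the edges of $U'$ to $U$ one at a time, skipping those that close a cycle. The residue ends at most $r(U')$. For constant $r$ it falls in steps of 1. For modular $r$ it is congruent to $s$ modulo 3 and falls in steps of 0 or 3. So it equals $s$ at some point. Since $c(U)\le L(U)$, we then have a $p$-forest of weight at most
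\begin{equation}\label{eq:final}
L(U)+(2M+3)\Delta.
\end{equation}

As $T$ is valid, a small component of a subforest of $T$ can be made large by adding at most two edges of $T$. We call this a \emph{repair}. It increases $L$ by at most $2\Delta$.

If $F_2$ has an edge outside $T$, delete it and make at most two repairs. This increases $L$ by at most $6\tau+4\Delta\le10\Delta$. If the residue now exceeds $s$, the new and old forests form a final pair. Otherwise we continue with the new forest as $F_2$.

We now have $F_1,F_2\subseteq T$. Root $T$ at an artificial vertex joined to one vertex of each component by a dummy edge. Dummy edges belong to none of our forests. For an edge set $R$, let $w(R)=c(R\cap(F_1\triangle F_2))$. Repeat the following round.

If $w(T)<M\Delta$, then $(F_1,F_2)$ is a final pair. Otherwise take a deepest vertex $v$ whose subtree has $w\ge M\Delta$. Each branch at $v$ has $w<(M+1)\Delta$. So the edge set $R$ of some union of branches at $v$ satisfies $M\Delta\le w(R)\le(2M+1)\Delta$. Form
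\[
F_1'=(F_1\setminus R)\cup(F_2\cap R),\qquad F_2'=(F_2\setminus R)\cup(F_1\cap R).
\]
This only redistributes the components that avoid $v$ between the two forests. If $v\in V$, the two components containing $v$ keep their total size, so their total residue grows by at most 3. Repair these two components if necessary. Then $F_1'$ and $F_2'$ are valid, and
\[
L(F_1')+L(F_2')\le L(F_1)+L(F_2)+10\Delta.
\]
If $L(F_2')\le L(F_2)$, replace $F_2$ by $F_2'$. Otherwise replace $F_1$ by $F_1'$, which increases $L(F_1)$ by at most $10\Delta$. If the replacement would violate $r(F_1)>s\ge r(F_2)$, stop instead. In that event the old and new forests, in one order or the other, form a final pair.

Each replacement lowers $w(T)\le n\Delta$ by at least $(M-2)\Delta$, so we reach a final pair $(U,U')$ within $n$ rounds. If $F_1$ was replaced $j$ times, then $L(U)\le B+10(j+1)\Delta$.

To bound $j$, let $\Phi=c(F_1\cap F_2)-c(F_1\setminus F_2)$. Replacing $F_2$ can only enlarge $F_1\cap F_2$, so it does not decrease $\Phi$. Replacing $F_1$ increases $\Phi$ by at least $w(R)-2\Delta\ge(M-2)\Delta$. At all times $|\Phi|\le c(F_1)\le L(F_1)$. Hence
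\[
-B+j(M-2)\Delta\le B+10j\Delta,
\]
and so $10j\Delta\le20B/(M-12)\le32B/M$. Substituting into \eqref{eq:final} and using $2M+13\le3M$ proves the lemma.
\end{proof}

\subsection{Proof of Proposition \ref{pro:forest}}

Lemma \ref{lem:mix} is useful when the critical value of $\tau$ is small. When that value is large, we show that the instance breaks into parts on which $H^*$ has bounded residue.

The procedure generates the candidates described below and returns the one of least original weight among those that are $p$-forests. It tries all guesses and both cases, so it does not need to know $H^*$ or $\opt$.

\emph{Preparation.} Scale the weights to integers. If $\opt=0$, a maximal forest of zero-weight edges is a $p$-forest, because its components are unions of cycles of $H^*$. We include this forest as a candidate and assume $\opt\ge1$. Fix an integer $M\ge\max\{32,61/\varepsilon\}$. If $n\le M^3$, find $H^*$ by exhaustive search and delete one edge from each cycle.

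Otherwise, guess the set $A$ of the $M^3$ heaviest edges of $H^*$. Let $\delta=\min\{2^{-Cn},1/(2M^3)\}$, with $C$ an integer as in Lemma \ref{lem:stable}. Define $c'_{e_i}=\delta^i$ for $e_i\in A$, and $c'_{e_i}=c_{e_i}+\delta^i$ otherwise. Then
\begin{equation}\label{eq:guess}
c'(H^*)+c(A)\le(1+M^{-3})\opt,\qquad c'_e\le\gamma:=2\opt/M^3\ \text{ for all }e\in H^*.
\end{equation}
Every forest has $c(F)\le c'(F)+c(A)$. So it suffices to find a $p$-forest with
\begin{equation}\label{eq:goal}
c'(F)\le c'(H^*)+60\opt/M.
\end{equation}
All executions below use the weights $c'$.

For $\tau=0$ only small sets are active, so Algorithm \ref{alg:grow} does not depend on $r$. Compute one pruned forest $F(0)$. It has $c'(F(0))\le c'(H^*)$, so it satisfies \eqref{eq:lmp} for both pairs in \eqref{eq:pairs}. If it is a $p$-forest, we are done. Otherwise fix the pair $(r,s)$ for which $r(F(0))>s$.

Run Algorithm \ref{alg:grow} with $\tau=\infty$, meaning that exactly the components of nonzero residue are active. Stop as soon as $r(T)\le s$. This moment comes because $r(V)\le s$. Let $t$ be its time. We have $t>0$, since all weights are positive and initially $r(T)=n>s$.

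\emph{Case 1: $t\le\opt/M^2$.} Up to this moment $g_j\le jt$ for every set, so the execution with $\tau=2t$ agrees with the one just described. Lemma \ref{lem:prune}(b) gives $r(F(2t))\le s$. Bisection on $[0,2t]$, which needs no monotonicity, finds in polynomial time values $\tau_1<\tau_2$ with
\[
r(F(\tau_1))>s\ge r(F(\tau_2)),\qquad \tau_2-\tau_1\le\min\{\beta,\ t/(2n)\}.
\]
Let $\Delta$ be the maximum of $2t$ and all edge weights in $T(\tau_1)\cup T(\tau_2)$. By Lemma \ref{lem:stable} and \eqref{eq:lmp}, we may apply Lemma \ref{lem:mix} with $T=T(\tau_1)$, $F_i=F(\tau_i)$, $\tau=\tau_2$ and $B=c'(H^*)+t$.

To bound $\Delta$, consider a vertex $v$ in either execution. The small members of $\cL$ containing $v$ are $\{v\}$ and at most one pair. One of the two edges of $H^*$ at $v$ leaves them all, so their total value is at most $\gamma$. The large members containing $v$ have total value at most $2\tau_i\le4t$, by \eqref{eq:stop} applied to the largest one with positive value. Hence a tight edge weighs at most $2\gamma+8t$, and $\Delta\le9\opt/M^2$. Lemma \ref{lem:mix} gives a $p$-forest with
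\[
c'(F)\le\Bigl(1+\frac{32}M\Bigr)\Bigl(c'(H^*)+\frac{\opt}{M^2}\Bigr)+\frac{27\opt}M .
\]
By \eqref{eq:guess} and $M\ge32$, this implies \eqref{eq:goal}.

\emph{Case 2: $t>\opt/M^2$.} If $r$ were constant, all components would grow. Every cycle of $H^*$ would then lie within a component by time $\gamma/2<t$, contrary to the definition of $t$. So $r(S)=|S|\bmod3$ and $s=n-3p$.

By \eqref{eq:pack}, the sets crossed by $H^*$ have total value at most $c'(H^*)/2\le\opt$. So in some phase before time $t$, fewer than $M^2$ growing components are crossed by $H^*$. Guess this phase and these components. Partition $V$ into \emph{parts} as follows. Each uncrossed growing component is a part, and all remaining vertices, if there are any, form one more part.

Each part $W$ is a union of cycles of $H^*$, and these form a 2-factor $H^*_W$ of $G[W]$. During the guessed phase the components have total residue greater than $s$, and the crossed ones account for less than $2M^2$ of it. Therefore
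\begin{equation}\label{eq:parts}
s-2M^2<\sum_Wr(W)\le\sum_Wr(H^*_W)\le s.
\end{equation}
Since $r(H^*_W)\ge r(W)$ and $r(W)\le2$ for every part, each part has $r(H^*_W)\le2M^2+1$.

For each part $W$, try every $X\subseteq W$ such that $|X|\le2M^2+1$ and $|W\setminus X|$ is divisible by 3. (Wrong guesses that produce a small part are discarded.) Run Algorithm \ref{alg:grow} on $G[W]$ with $r_X(S)=|S\setminus X|\bmod3$ and $\tau=c'(E)+1$, and let $F_{W,X}$ be the pruned forest.

The set $W$ never grows in this execution. So at every moment the left side of \eqref{eq:pack} increases at rate at least 1 for some edge, and the execution ends before time $\tau$. Its final components thus have $r_X=0$, and Lemma \ref{lem:prune}(b) gives $r_X(F_{W,X})=0$. Consequently $r(F_{W,X})\le|X|$.

One of the sets $X$ tried consists of $r(C')$ vertices from each cycle $C'$ of $H^*_W$. For this set, $|X|=r(H^*_W)$ and $r_X(H^*_W)=0$. Lemmas \ref{lem:dual} and \ref{lem:prune}(a) then give $c'(F_{W,X})\le c'(H^*_W)$.

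By dynamic programming over the parts, choose one set $X_W$ per part so that $\sum_W|X_W|\le s$ and the union $F$ of the forests $F_{W,X_W}$ is as light as possible. Then $F$ is valid, $c'(F)\le c'(H^*)$, and $\mu(F)\ge p$. Also $r(F)\ge\sum_Wr(W)$, so \eqref{eq:parts} gives
\[
q(F)\le\mu(F)=\frac{n-r(F)}3<p+M^2.
\]
While $q(F)>p$, add a lightest edge joining two components. Since $H^*$ has only $p$ cycles, one of its edges joins two components, so the added edge weighs at most $\gamma$. These additions keep $F$ valid and do not decrease $\mu(F)$. We obtain a $p$-forest with $c'(F)\le c'(H^*)+M^2\gamma=c'(H^*)+2\opt/M$, which implies \eqref{eq:goal}.

In total there are $n^{O(M^3)}$ choices of $A$, of a phase with its crossed components, and of sets $W$ and $X$. Each requires polynomial work. All numbers have polynomial size, by the linear forms in the proof of Lemma \ref{lem:stable}. This proves Proposition \ref{pro:forest}. \qed

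\section{Conclusion}\label{sec:conc}

We have shown that the metric H$p$MP can be approximated within $8/3+\varepsilon$ for all feasible $p$, and within 2 in $O(n^2)$ time for $p\le\lceil n/5\rceil$. The algorithm for general $p$ enumerates $n^{O(1/\varepsilon^3)}$ guesses, so its interest is theoretical. We have not run computational experiments.

The threshold $n/5$ is a feature of the problem itself. Given any instance, add $k$ groups of five coincident vertices, very far from each other and from $V$, and ask for $p+k$ cycles. A solution that avoids the long edges has exactly one cycle in each group. Taking $k=O(n)$ shows that, for any fixed $\alpha>1/5$, a constant ratio for instances with $p\le\alpha n$ yields the same ratio for all instances. We leave open whether ratio 2 can be reached for all $p$, and whether a ratio below 2 is possible for all $p\le\lceil n/5\rceil$.

\end{document}
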